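\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\kk}{\kappa}
\newcommand{\ii}{\mathbf i}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Mom}{\mathrm{Mom}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}

\begin{document}

\title[The complexity of mixtures of independences]{The complexity of mixtures of classical and free independence}
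\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the complexity of calculating exactly the mixed moments of finitely many $\ee$-independent variables from their individual moments. Let $\ee$ be a fixed graph of independent pairs, with connected complement. If $\ee$ is chordal, polynomial time suffices. If $\ee$ has an induced $4$-cycle, the problem is $\#\mathrm P$-hard. In all other cases it can be solved in time $N^{O(\log N)}$ for inputs of length $N$, and this is optimal under the Exponential Time Hypothesis. We also give a graph with nine vertices for which calculating the moments of the sum of the variables is $\#\mathrm P$-hard.
\end{abstract}

\maketitle

\section{Introduction}

A notion of independence is a rule which produces mixed moments out of the moments of the individual variables. Classical and free independence owe much of their use to the fact that their rules can be carried out. In both cases a mixed moment can be calculated in polynomial time, and for the distribution of a sum we have the Fourier transform and the $R$-transform.

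M\l otkowski \cite{Mlo} showed that the two notions can be mixed according to an arbitrary graph $\ee$. Speicher and Wysocza\'nski \cite{SW} found the rule for such a mixture: a mixed moment is a sum of products of free cumulants over the $\ee$-non-crossing partitions. This sum has in general exponentially many terms. The theory has since acquired more combinatorics \cite{EPS}, matrix models \cite{CC} and central limit theorems \cite{COY}. But, as Charlesworth and Jekel \cite{CJ} point out, there is still no tractable method for the exact calculation of the distribution of a sum. So one would like to know for which $\ee$ the rule can be carried out efficiently.

The test case is the example with which \cite{SW} begins: five variables on a circle, with neighbours free and all other pairs classically independent. We will see that its mixed moments can be calculated in time $N^{O(\log N)}$, where $N$ is the length of the input. Under the Exponential Time Hypothesis (ETH) they cannot be calculated in time $N^{o(\log N)}$. Thus, under ETH, this problem is neither polynomial nor $\#\mathrm P$-hard.

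Our main result, Theorem \ref{thm:main}, settles the question for every finite $\ee$, with one variable at each vertex. There are three possibilities: polynomial time, the behaviour of the pentagon, and $\#\mathrm P$-hardness. The induced cycles of $\ee$ tell us which one occurs. The same holds for moments of polynomials in the variables, and there the lower bounds are already valid for semicircular variables. For sums we show in Theorem \ref{thm:conv} that one fixed graph with nine vertices has a $\#\mathrm P$-hard convolution. Unless $\#\mathrm P$ can be computed in polynomial time, no substitute for the $R$-transform will therefore produce the moments of all $\ee$-convolutions efficiently.

The closest earlier results concern groups. Myasnikov, Nikolaev and Ushakov \cite{MNU} used fillings of logarithmic depth to solve the subset sum problem in hyperbolic groups in polynomial time. Our algorithm rests on the same feature of hyperbolic geometry, and on the pushdown description of virtually free groups \cite{MS}. It has to count with weights, though, and to deal with infinite-dimensional algebras which do not come from groups. Lohrey and Zetzsche \cite{LZ} classified the knapsack problem in right angled Artin groups, where already the path with four vertices is hard, and they showed that subset sum is NP-complete in $F_2\times F_2$. As a by-product we classify subset sum for all right angled Artin groups. A running time $N^{\Theta(\log N)}$ caused by hyperbolic geometry was found before by Kisfaludi-Bak \cite{KB}, for independent sets in hyperbolic disk graphs.

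\section{The setting}

We fix a finite set $I$ and a symmetric matrix $\ee=(\ee_{ij})_{i,j\in I}$ with entries $0$ and $1$ and with zero diagonal. We regard $\ee$ as a graph and put $\lk(i)=\{j\mid \ee_{ij}=1\}$. Letters $i\neq j$ \emph{commute} if $\ee_{ij}=1$, and are \emph{free} otherwise.

A word $\ii=(i(1),\dots,i(n))$ is \emph{reduced}, written $\ii\in I_n^\ee$, if between any two occurrences of a letter there is a letter free from it. A \emph{swap} exchanges two neighbouring commuting letters. A letter is \emph{initial} or \emph{final} in a reduced word if swaps can bring it to the first or last place.

Unital subalgebras $\cA_i$ of a non-commutative probability space $(\cA,\ff)$ are \emph{$\ee$-independent} if $\cA_i$ and $\cA_j$ commute for $\ee_{ij}=1$, and if $\ff(a_1\cdots a_n)=0$ for all $\ii\in I_n^\ee$, $n\geq1$, and all centered $a_k\in\cA_{i(k)}$. Variables $x_i$ are $\ee$-independent if the algebras which they generate are. Such variables exist for any prescribed moments. If these are the moments of compactly supported probability measures on $\RR$, then the $x_i$ can be taken bounded and self-adjoint and $\ff$ a tracial state \cite{Mlo}.

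The set $NC^\ee[\ii]$ consists of the partitions $\pi\leq\ker\ii$ in which two blocks cross only if their letters commute. Equivalently, $\pi$ can be emptied by swaps and by removing blocks which are intervals. By \cite[Theorem 5.2]{SW} we have, for $a_k\in\cA_{i(k)}$,
\begin{equation}\label{eq:SW}
\ff(a_1\cdots a_n)=\sum_{\pi\in NC^\ee[\ii]}\kk_\pi(a_1,\dots,a_n),
\end{equation}
where $\kk_\pi$ is the product of the free cumulants of the blocks; see \cite{NS}.

The \emph{$\ee$-product} of groups $G_i$ is their free product modulo $[G_i,G_j]=e$ for $\ee_{ij}=1$. By Green's normal form theorem \cite{Gre}, each of its elements $g$ is a product of non-trivial elements of the $G_i$ along a reduced word, uniquely up to swaps. The number $|g|$ of these factors is the word length with respect to $\bigcup G_i$. For $G_i=\ZZ$ we get the right angled Artin group $A_\ee$. Its generators $u_i$ are $\ee$-independent for the canonical trace $\tau$ \cite[Proposition 4.2]{SW}.

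We understand $\#\mathrm P$-hardness with respect to polynomial-time Turing reductions. Let $\chi(H)$ denote the number of proper $3$-colourings of a graph $H$. We need two facts about it. Calculating $\chi(H)$ is $\#\mathrm P$-hard \cite{Lin}. Under ETH one cannot decide in time $2^{o(v)}$ whether $\chi(H)>0$, for graphs with $v$ vertices \cite{IPZ}.

\section{The three types of mixtures}

\begin{definition}
1) A \emph{hole} of $\ee$ is an induced cycle of length at least $4$. We say that $\ee$ has
\begin{itemize}
\item \emph{type 1} if it has no hole (i.e., is chordal),
\item \emph{type 2} if it has a hole, but none of length $4$,
\item \emph{type 3} if it has a hole of length $4$.
\end{itemize}
The \emph{factors} of $\ee$ are its restrictions to the connected components of the graph of free pairs. If there is only one, $\ee$ is \emph{irreducible}.

2) Let $x_i$ ($i\in I$) be $\ee$-independent. We consider three problems.
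\begin{itemize}
\item $\Mom(\ee)$: given $\ii\in I^n$, calculate $\ff(x_{i(1)}\cdots x_{i(n)})$.
\item $\Pol(\ee)$: given polynomials $P_1,\dots,P_r$ in the $x_i$, written as rational linear combinations of words, with degrees adding up to $n$, calculate $\ff(P_1\cdots P_r)$.
\item $\Conv(\ee)$: given $n$, calculate $\ff\big((\sum_i x_i)^n\big)$.
\end{itemize}
In each case the moments $\ff(x_i^p)$, $p\leq n$, are rational and are part of the input. The length of the input in bits is denoted by $N$.
\end{definition}

One can pass between moments and free cumulants in polynomial time. So $\Mom(\ee)$ is just the problem of evaluating \eqref{eq:SW} for $a_k=x_{i(k)}$. All constants in what follows may depend on $\ee$.

\begin{theorem}\label{thm:main}
For the problem $\Pol(\ee)$ let $t$ be the type of $\ee$. For the problem $\Mom(\ee)$ let $t$ be the largest type of a factor of $\ee$.
\begin{enumerate}
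\item If $t=1$, the problem can be solved in polynomial time.
\item If $t=2$, it can be solved in time $N^{O(\log N)}$. Under ETH it cannot be solved in time $N^{o(\log N)}$.
\item If $t=3$, it is $\#\mathrm P$-hard.
\end{enumerate}
The lower bounds hold for bounded self-adjoint variables, and in the case of $\Pol(\ee)$ for standard semicircular variables.

If $t=2$ and each $x_i$ is given together with a non-zero rational polynomial of degree at most $D$ which annihilates it, for a fixed $D$, then polynomial time suffices.
\end{theorem}

Let us compare this with the two extremes. The empty graph and the complete graph are chordal, so free and classical independence both belong to the first case. The other two cases occur only for proper mixtures. The pentagon is irreducible of type 2. The square has type 3, but its two factors have type 1; its mixed moments are easy and its polynomials are hard.

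The upper bounds for $\Pol(\ee)$ apply in particular to $\Conv(\ee)$. In the other direction we have the following.

\begin{theorem}\label{thm:conv}
There is a graph $\ee$ with nine vertices for which $\Conv(\ee)$ is $\#\mathrm P$-hard, already for bounded self-adjoint variables.
\end{theorem}

The \emph{subset sum problem} in a group asks, for elements $g_1,\dots,g_r,g$ given as words in the generators, whether $g=g_1^{\nu_1}\cdots g_r^{\nu_r}$ with $\nu_k\in\{0,1\}$.

\begin{corollary}\label{cor:ssp}
The subset sum problem in $A_\ee$ can be solved in polynomial time if $\ee$ has type 1. If $\ee$ has type 2, it can be solved in time $N^{O(\log N)}$, but under ETH not in time $N^{o(\log N)}$.
\end{corollary}

For type 3 the group contains $F_2\times F_2$, and the problem is NP-complete by \cite{LZ}.

We prove the upper bounds in Section \ref{sec:upper}, the lower bounds for polynomials in Sections \ref{sec:simple} and \ref{sec:holes}, and those for mixed moments, together with the corollary, in Section \ref{sec:mom}. Theorem \ref{thm:conv} is proved in Section \ref{sec:conv}.

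\section{Calculation of moments and the $\ee$-products of groups}\label{sec:upper}

In this section $\ee$ has type 1 or 2. Let $G$ be the $\ee$-product of copies of $\ZZ/3\ZZ$, with $\dist(g,g')=|g^{-1}g'|$ and with the Gromov product
$$(y|y')_p=\tfrac12\big(\dist(p,y)+\dist(p,y')-\dist(y,y')\big).$$
This group will control the cancellations in our algorithm, whatever the distributions of the variables are.

\begin{lemma}\label{lem:chain}
There are positive integers $\Delta_s$, bounded for type 1 and of order $\log(s+1)$ for type 2, such that for all $1\leq k\leq s$ and $p,y_0,\dots,y_k\in G$
$$(y_0|y_k)_p\geq\min_{1\leq j\leq k}(y_{j-1}|y_j)_p-\Delta_s .$$
\end{lemma}

\begin{proof}
An $\ee$-product of finite groups is hyperbolic if $\ee$ has no hole of length $4$ \cite{Mei}. This is the inequality for $k=2$, with some constant $\delta$. Repeated bisection of the chain gives it with $\delta\lceil\log_2k\rceil$.

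If $\ee$ is chordal, then $G$ is virtually free \cite{LS}, so its Cayley graph is quasi-isometric to a tree. Such a graph has the bottleneck property (see \cite{Man}): every path between two points comes within a fixed distance $C$ of every point of a geodesic between them. Now $(y|y')_p\leq\dist(p,[y,y'])\leq(y|y')_p+C'$ for every geodesic $[y,y']$, with a fixed $C'$. Apply the bottleneck property to the concatenation of the geodesics $[y_{j-1},y_j]$. This gives the inequality with the constant $C+C'$.
\end{proof}

Put $m_p=\ff(x_i^p)$ and $x_i^{[p]}=x_i^p-m_p$ for $p\geq1$. Then
\begin{equation}\label{eq:fuse}
x_i^{[p]}x_i^{[q]}=x_i^{[p+q]}-m_px_i^{[q]}-m_qx_i^{[p]}+(m_{p+q}-m_pm_q)1 .
\end{equation}
A \emph{reduced product} is a formal product $h=x_{i(1)}^{[p_1]}\cdots x_{i(l)}^{[p_l]}$ along a reduced word. Its length is $|h|=l$, and $\ff(h)=0$ unless $l=0$. By swaps and \eqref{eq:fuse}, any product of $l$ such factors can be \emph{expanded} into a linear combination of at most $4^l$ reduced products. We fix one procedure for this.

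Expanding a long product completely would give exponentially many terms. We will expand only inside a short window. Put
$$\Delta=\Delta_{3n+1},\qquad R=2\Delta+1.$$
A \emph{stack} is a sequence $(h_1,\dots,h_l)$, $l\geq1$, of reduced products. It represents $h_1\cdots h_l$, and $h_l$ is its \emph{top}. We multiply a stack by $x_i$ in two stages.
\begin{itemize}
\item Replace the top by the expansion of $\ff(x_i)h_l+h_lx_i^{[1]}$.
\item In each resulting term, if the top has length $2R+1$, \emph{split} it into its first $R$ and its last $R+1$ factors. If it has length $R-1$ and $l\geq2$, \emph{merge}: replace the two upper entries by the expansion of their product.
\end{itemize}
Starting with the stack $(1)$, this writes every word in the $x_i$ as a linear combination of stacks.

\begin{proposition}\label{prop:stack}
Let $(h_1,\dots,h_l)$ arise in this way from a word of length at most $n$. Then $|h_j|=R$ for $j<l$, and $|h_l|\leq2R$. If $l\geq2$, then $|h_l|\geq R$ and $\ff(h_1\cdots h_l)=0$.
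\end{proposition}

\begin{proof}
Consider a sequence of multiplications, splits and merges leading to the stack, with one term chosen in each expansion. Continue it by merges, with arbitrary choices of terms, until only one entry is left. Altogether there are at most $3n$ operations.

We first lift this sequence to $G$. Each use of \eqref{eq:fuse} replaces two factors by one or by none. We assign to every factor which ever occurs a non-trivial element of the corresponding copy of $\ZZ/3\ZZ$, so that all these replacements become identities in $G$. This can be done by going backwards, since every element of $\ZZ/3\ZZ$ is a product of two non-trivial ones. Each entry $h_j$ becomes a group element, which has length $|h_j|$ by the normal form theorem. Let $p_0=e$, and let $p_j$ be the product of the first $j$ of these elements. A multiplication moves $p_l$ by a distance at most $1$. A split inserts a point of a geodesic from $p_{l-1}$ to $p_l$. A merge deletes $p_{l-1}$.

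We claim that after every operation
\begin{equation}\label{eq:angle}
(p_{j-1}|p_{j+1})_{p_j}\leq\Delta\qquad(0<j<l).
\end{equation}
As long as this holds, a merge produces a top of length at least $R+(R-1)-2\Delta=R$. So \eqref{eq:angle} gives the assertions about lengths. For $l\geq 2$ it also shows that the additional merges end in a non-empty reduced product, whichever terms we choose. Hence $\ff(h_1\cdots h_l)=0$.

We prove \eqref{eq:angle} by induction on the number of operations. Since $p=p_j$ was inserted, its predecessor $p_{j-1}$ has not changed. Let $y_0,y_1,\dots,y_s=p_{j+1}$ be the successors it has had since then. By construction $(y_0|p_{j-1})_p=0$. We check that $(y_{\nu-1}|y_\nu)_p\geq R-\Delta$ for each $\nu$.
\begin{itemize}
\item If the successor was moved by a multiplication, then we have $\dist(p,y_{\nu-1})\geq R$ and $\dist(y_{\nu-1},y_\nu)\leq1$. So the product is at least $R-1$.
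\item If it was changed by a split, then $y_\nu$ lies on a geodesic from $p$ to $y_{\nu-1}$, and the product is $R$.
\item If it was deleted by a merge, then the product is $R-(p|y_\nu)_{y_{\nu-1}}$, which is at least $R-\Delta$ by induction.
\end{itemize}
Lemma \ref{lem:chain} for the chain $y_0,\dots,y_s,p_{j-1}$ now gives
$$0\geq\min\big\{R-\Delta,\ (y_s|p_{j-1})_p\big\}-\Delta .$$
As $R-\Delta>\Delta$, this proves \eqref{eq:angle}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By \eqref{eq:SW}, a mixed moment factorizes over the factors of $\ee$. So it is enough to treat $\Pol(\ee)$.

Write $P_1\cdots P_r$ as the sum over all paths from $\qin$ to $\qout$ in an acyclic directed graph of size $O(N)$, whose edges carry rational multiples of $1$ or of an $x_i$. Follow all paths with the stack. By Proposition \ref{prop:stack}, the number we want is the total weight with which the stack $(1)$ arrives at $\qout$. All entries belong to the set $\Sigma$ of reduced products of length at most $2R$ and degree at most $n$, and
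$$|\Sigma|\leq(|I|n+1)^{2R}.$$
A step along an edge has one of the forms $h\to h'$, $h\to(g,g')$ or $(g,h)\to h'$. Its weight depends only on the edge, on the entries shown, and on whether the height $l$ is $1$. We discard steps which violate the bounds on lengths and degrees, since they never occur.

Let $Z(q,h;q',h')$ be the total weight of the runs from $q$ to $q'$ which begin with top $h$ at some height $l\geq2$, end with top $h'$ at the same height, and never go lower. A non-empty run of this kind consists of a shorter one, followed either by a step $h_1\to h'$, or by a step $h_1\to(g,g')$, a run from $g'$ to some $g''$ one level higher, and a step $(g,g'')\to h'$. This decomposition is unique. It determines $Z$ recursively, along a topological order of the graph, with a number of arithmetic operations polynomial in $N$ and $|\Sigma|$. The corresponding weights $Z_1$ for height $1$ are obtained in the same way, and
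$$\ff(P_1\cdots P_r)=Z_1(\qin,1;\qout,1).$$
All numbers which occur are signed sums of $2^{N^{O(1)}}$ products of $N^{O(1)}$ input numbers, so they have polynomial length. The total time is thus $N^{O(R)}$. By Lemma \ref{lem:chain}, $R$ is bounded for type 1 and is $O(\log N)$ for type 2.

If the $x_i$ satisfy equations of degree at most $D$, we rewrite the right hand side of \eqref{eq:fuse} in terms of $1,x_i^{[1]},\dots,x_i^{[D-1]}$. The proof of Proposition \ref{prop:stack} is unaffected. Now $|\Sigma|$ and the sizes of the expansions are $2^{O(R)}=N^{O(1)}$.
\end{proof}

\section{Words for which only one partition contributes}\label{sec:simple}

For the lower bounds we use words for which \eqref{eq:SW} has a single term when the variables are centered. Let $W$ be the $\ee$-product of copies of $\ZZ/2\ZZ$, and denote its generators by the letters themselves. A word describes a path in the Cayley graph of $W$. To the edge $\{w,wi\}$ we attach the \emph{reflection} $wiw^{-1}$.

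\begin{definition}
A word is \emph{simple} if its path is closed and no reflection is attached to more than two of its steps.
\end{definition}

This does not depend on the starting vertex, since changing it conjugates all reflections by the same element.

\begin{lemma}\label{lem:simple}
In a simple word $\ii$ every reflection which occurs does so twice. The resulting pairing is the only partition without singletons in $NC^\ee[\ii]$.
\end{lemma}

\begin{proof}
A swap exchanges the reflections of the two steps and keeps all others. Two neighbouring equal letters have the same reflection, and deleting them keeps all others. So both moves preserve simplicity. By the normal form theorem they reduce $\ii$ to the empty word. Hence the reflections define a pairing, and it lies in $NC^\ee[\ii]$.

Let $\pi\in NC^\ee[\ii]$ have no singletons. After some swaps it has a block which is an interval. All steps in this block have the same reflection, so the block is one of our pairs. Delete it and use induction.
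\end{proof}

We call these pairs the \emph{chords} of the word.

\begin{definition}
A \emph{labelling problem} consists of a simple word, cut into consecutive \emph{segments} of at most four letters, a set $\{1,\dots,M\}$ of labels, and for each segment a list of allowed labellings of its positions. A \emph{solution} assigns a label to each chord so that every segment receives an allowed labelling.
\end{definition}

\begin{proposition}\label{prop:label}
From a labelling problem with $r$ segments one can construct, in time polynomial in $r$ and $M$, polynomials $P_1,\dots,P_r$ in $\ee$-independent standard semicircular variables for which $\ff(P_1\cdots P_r)$ is the number of solutions. The same holds with sums of elements of $A_\ee$ as the $P_j$, and $\tau$ in place of $\ff$.
\end{proposition}

\begin{proof}
Let $U_1,U_2,\dots$ be the non-constant orthonormal polynomials of the semicircle law; they have integer coefficients. To a position with letter $i$ and label $s$ attach $U_s(x_i)$. Let $P_j$ be the sum, over the allowed labellings of the $j$-th segment, of the product of these elements. They are all centered. So by \eqref{eq:SW} and Lemma \ref{lem:simple}, a term of $P_1\cdots P_r$ has expectation $1$ if the two ends of each chord have the same label, and $0$ otherwise. In the group case use $u_i^{s}$ at the first end of a chord and $u_i^{-s}$ at the second.
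\end{proof}

\section{Description of colourings via holes}\label{sec:holes}

\begin{proposition}\label{prop:holes}
1) If $\ee$ has a hole of length $4$, then from a graph $H$ with $k\geq 2$ vertices one can construct in time $k^{O(1)}$ a labelling problem with $\chi(H)$ solutions.

2) If $\ee$ has a hole of length $m\geq5$, then from a graph $H$ with $k^2$ vertices one can construct in time $2^{O(k)}$ a labelling problem with $\chi(H)$ solutions.
\end{proposition}

Together with Proposition \ref{prop:label} this gives the lower bounds for $\Pol(\ee)$. Indeed, in the second case $N=2^{O(k)}$, so that $N^{o(\log N)}=2^{o(k^2)}$. In the proofs we may assume that $\ee$ is the hole itself.

\begin{proof}[Proof of 1)]
We begin with a familiar encoding on a grid (compare \cite{Marx}). Put $L=k^2$. We take unknowns $\alpha_p,\beta_p\in\{1,2,3\}^2$. Those with an index outside $\{1,\dots,L\}$ have to be $(1,1)$. For $p=(r-1)k+s$ with $1\leq r,s\leq k$ we require:
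\begin{itemize}
\item[(a)] $\beta_p=\alpha_p$, and the two coordinates of $\alpha_p$ are equal if $r=s$ and different if $rs$ is an edge of $H$;
\item[(b)] if $s<k$, then $\alpha_p$ and $\alpha_{p+1}$ have the same first coordinate;
\item[(c)] if $r<k$, then $\alpha_p$ and $\beta_{p+k}$ have the same second coordinate.
\end{itemize}
The solutions are $\alpha_p=\beta_p=(c(r),c(s))$ for the proper colourings $c$.

The group $W$ is a product of two infinite dihedral groups. Its Cayley graph is $\ZZ^2$, and its reflections correspond to the vertical and horizontal lines at half-integers. Let $\Gamma$ be the closed lattice path which starts at $(-1,0)$ and makes the steps
$$\text{right},\ (\text{right},\text{up})^L,\ \text{right},\ \text{up}^k,\ \text{left},\ (\text{left},\text{down})^L,\ \text{left},\ \text{down}^k .$$
Along $\Gamma$ each coordinate first increases and then decreases. So its word is simple. Let $\alpha_p$ be the label of the chord for the vertical line at $p-\frac12$, and $\beta_p$ that for the horizontal line at $p-\frac12$. The two staircases read
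$$\alpha_1,\beta_1,\alpha_2,\beta_2,\dots,\alpha_L,\beta_L
\qquad\text{and}\qquad
\alpha_L,\beta_{L+k},\dots,\alpha_1,\beta_{1+k}.$$
Cut them into the pairs $(\alpha_p,\beta_p)$ and $(\alpha_p,\beta_{p+k})$. Join the pairs with numbers $p$ and $p+1$, on the first staircase for odd $p$ and on the second for even $p$. All remaining steps are segments by themselves. Then each of our conditions concerns a single segment.
\end{proof}

For the second part we write $I=\ZZ/m\ZZ$, where $a$ commutes with $a\pm1$. We will walk once around a large sphere in $W$. All along the way about $k$ suitable chords are open, each of which can store the colours of $k$ vertices. The point is that every stored value comes back to us within $2^{O(k)}$ steps.

Order the positions of a reduced word for $w\in W$ by the transitive closure of the relation ``$\nu<\nu'$ and $\ee_{i(\nu)i(\nu')}=0$''. This poset is the \emph{heap} of $w$. Its linear extensions give the reduced words for $w$. Its down-sets correspond to the \emph{prefixes} of $w$, i.e., to the $g$ with $|w|=|g|+|g^{-1}w|$. Its maximal elements correspond to the final letters. Incomparable elements have commuting letters, so there are no three pairwise incomparable elements.

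Let us call an element with exactly one final letter a \emph{wall}. A wall is \emph{open} at $w$ if it is a prefix of $w$. So the open walls are given by the principal down-sets of the heap, and there are $|w|$ of them. When we pass from $w$ to a longer element $wa$, exactly one wall $h$ is opened; we call it the wall of this edge.

\begin{lemma}\label{lem:walls}
1) Two edges have the same reflection if and only if they have the same wall. Between two consecutive spheres of $W$ there are at most two edges with a given wall.

2) If $1\leq j\leq|w|$, then the number of walls of length at most $j$ which are open at $w$ is $j$ or $j+1$.
\end{lemma}

\begin{proof}
1) Let $h=h'a$ be the wall of the edge from $w$ up to $wa$. Then $wa=hv$ with $|wa|=|h|+|v|$. The positions of $v$ are incomparable with the final $a$, so $v$ lies in the infinite dihedral group generated by $a\pm1$. This group has at most two elements of each length, which gives the second assertion. The reflection of the edge is $h'ah'^{-1}$. This expression is reduced, and in its heap all of $h'$ lies below and all of $h'^{-1}$ lies above the middle letter. So the reflection determines $h$, as its only prefix of length $|h|$.

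2) The elements of the heap whose principal down-sets have size at most $j$ form a down-set $J$. It contains the first $j$ positions. If $J$ has one maximal element, then $|J|\leq j$. Otherwise it has two, $x$ and $y$. Let $X$ consist of the elements which are $\leq x$ but not $\leq y$, and define $Y$ symmetrically. Every element of $X$ is incomparable with every element of $Y$. If $|X|\geq2$, then $x$ covers an element of $X$, and the letters of these two are free because the word is reduced. The same holds for $Y$. As there is no hole of length $4$, one of $X$ and $Y$ has only one element. Hence $|J|\leq j+1$.
\end{proof}

Let $S_r$ be the sphere of radius $r\geq1$. The words in which neighbouring letters are free show that $|S_r|\geq2^r$, and clearly $|S_r|\leq m^r$. The final letters of $w\in S_r$ form a set $\{a\}$ or $\{a-1,a\}$. We write $a=a(w)$ and define
$$\sigma(w)=w\cdot(a+1)\cdot a\in S_r .$$
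So we append the letter $a+1$ and then cancel the final letter $a$.

\begin{lemma}\label{lem:cycle}
The map $\sigma$ permutes $S_r$ in a single cycle.
\end{lemma}

\begin{proof}
In $\sigma(w)$ the letter $a+1$ is final and $a$ is not. This determines $a$, so $\sigma$ is injective. For $r=1$ it is the rotation of the letters. Let $r\geq2$ and $u\in S_{r-1}$. The letters $b$ which are not final in $u$ form an interval of $\ZZ/m\ZZ$. If $b$ and $b+1$ both belong to it, then $\sigma(ub)=u(b+1)$. So all neighbours of $u$ in $S_r$ lie in one orbit. Since $u$ and $\sigma(u)$ have a common neighbour in $S_r$, the assertion follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:holes}, 2)]
Put $\ell=m^k$ and let $r$ be minimal with $2^r\geq(k+2)\ell$. Then $k<r=O(k)$, and $T=|S_r|$ satisfies $(k+2)\ell\leq T\leq2^{O(k)}$. Fix $w_0\in S_r$. For $t\in\ZZ/T\ZZ$ put
$$w_t=\sigma^t(w_0),\quad a_t=a(w_t),\quad b_t=a_t+1,\quad c_t=a_t+3,\quad g_t=w_tb_t .$$
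The element $g_t\in S_{r+1}$ has the final letters $a_t$ and $b_t$. So it determines $w_t$, and the $g_t$ are distinct. Our word consists of the segments $(c_{t-1},a_{t-1},b_t,c_t)$, $t=1,\dots,T$. The $t$-th segment describes the path
$$g_{t-1}c_{t-1}\ \to\ g_{t-1}\ \to\ w_t\ \to\ g_t\ \to\ g_tc_t .$$
Since $m\geq5$, the letter $c_t$ is free from $a_t$ and $b_t$. So $g_tc_t$ is itself a wall. These walls are distinct and have length $r+2$. Each of them is crossed twice in succession; we call this the $t$-th \emph{spur}. All other steps run along distinct edges between $S_r$ and $S_{r+1}$, whose walls have length at most $r+1$. By Lemma \ref{lem:walls} the word is simple, and its chords correspond to the walls which it crosses.

Call a wall \emph{outer} if its length exceeds $r+1-k$. By Lemma \ref{lem:walls}, the number $n_t$ of outer walls open at $g_t$ is $k$ or $k-1$. An outer wall is a prefix of at most $m^{k-1}<\ell$ elements of $S_{r+1}$. So if it is open at some $g_t$, then it is a chord, and the times $t$ at which it is open form a cyclic interval with fewer than $\ell$ elements.

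For $t=0,\dots,k\ell$ we now place $k$ numbered tokens: one on each outer wall open at $g_t$ and, if $n_t=k-1$, one on the $t$-th spur. For $t=0$ we do this arbitrarily. The $t$-th segment closes one wall and opens one. Any token on the closed wall or on the $(t-1)$-st spur \emph{moves} in this segment, and all others stay. The vacant places are the opened wall, if it is outer, and the $t$-th spur, if $n_t=k-1$. There are as many of them as there are moving tokens, and we fill them in any order.

Let the $s$-th \emph{round}, $1\leq s\leq k$, consist of the segments with $(s-1)\ell<t\leq s\ell$. Since outer walls are open at fewer than $\ell$ times, every token moves in every round. Since $T\geq(k+2)\ell$, no wall is closed and then opened again during the $k$ rounds. So no chord ever carries two different tokens.

Divide the vertices of $H$ into $k$ groups of size $k$. A label has two components, each in $\{1,2,3\}^k\cup\{*\}$. The first is to be different from $*$ exactly on the chords which carry a token at some time. For token $s$ we read it as a colouring of the $s$-th group. The second is to be different from $*$ exactly on the spurs $1,\dots,k\ell$; on the $t$-th spur we call it $\gamma_t$. On a segment $t$ of round $s$ we impose these conditions.
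\begin{itemize}
\item A moving token has the same first component on its old and its new chord.
\item $\gamma_t=\gamma_{t-1}$, unless $t$ is the first segment of the round.
\item If token $s$ moves, its colouring equals $\gamma_t$.
\item If token $s'$ moves (possibly $s'=s$), then no edge between the groups $s$ and $s'$ is monochromatic, when its end in group $s$ is coloured by $\gamma_t$ and its other end by the token.
\end{itemize}
They involve only the four chords of the segment. By the first condition the tokens define a colouring of $H$. By the next two, $\gamma_t$ is the colouring of group $s$ throughout round $s$. The last condition then says that the colouring is proper. So there are $\chi(H)$ solutions. There are $(3^k+1)^2$ labels and $T$ segments, and the construction takes time $2^{O(k)}$.
\end{proof}

\section{From polynomials to mixed moments}\label{sec:mom}

We now assume that $\ee$ is irreducible with $|I|\geq2$. We want to replace sums by products, and for this we need a supply of new free variables. The following lemma is in the spirit of the embedding theorems of Kim and Koberda \cite{KK}.

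\begin{lemma}\label{lem:fresh}
The elements $u_i^2$ generate a copy $A'$ of $A_\ee$. There are $h\in A_\ee$ and $a,b\in I$ such that the elements
$$z_\nu=h\,u_a^{\nu}u_bu_a^{-\nu}\,h^{-1}\qquad(\nu\geq1)$$
freely generate a free group $F$, and $A'$ and $F$ generate $A'*F$.
\end{lemma}

\begin{proof}
The first assertion follows from the normal form theorem. Choose a sequence $i_1,\dots,i_l$ in which neighbours are free, which runs through all of $I$ and then through all of $I$ again. Put $h=u_{i_1}\cdots u_{i_l}$ and $b=i_l$, and let $a$ be free from $b$.

We claim that for $e\neq g\in A'$ the only initial and the only final letter of $h^{-1}gh$ is $b$. We conjugate by $u_{i_1},u_{i_2},\dots$ in turn. Nothing happens until we reach the first $i_s$ which is free from some letter of $g$, and this occurs during the first run through $I$. All exponents in $g$ are even, so the new factors $u_{i_s}^{\mp1}$ are not cancelled, and $i_s$ becomes initial and final. Each later $i_\nu$ is free from $i_{\nu-1}$, so it was neither initial nor final before. Thus nothing cancels any more, $i_\nu$ becomes initial and final, and every other initial or final letter lies in $\lk(i_s)\cap\dots\cap\lk(i_\nu)$. For $\nu=l$ this intersection is empty, which proves the claim.

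A non-empty freely reduced word in the $h^{-1}z_\nu h$ is a non-trivial element of the free group on $u_a,u_b$ which begins and ends with a power of $u_a$. By the claim, an alternating product of such elements and of elements $h^{-1}gh$ is reduced, hence non-trivial.
\end{proof}

\begin{proposition}\label{prop:reduce}
The solutions of a labelling problem can be counted in time polynomial in its length and its number of labels, given an oracle for $\Mom(\ee)$ restricted to bounded self-adjoint variables.
\end{proposition}

\begin{proof}
1) By Proposition \ref{prop:label}, applied to the copy $A'$, we have to count the paths with product $e$ from $\qin$ to $\qout$ in an acyclic directed graph, whose edges $f$ are marked with elements $v_f=u_i^{\pm2}$. Assign distinct generators $z_q$ and $z_f$ of $F$ to the vertices and the edges. For an edge $f$ from $q$ to $q'$ put $g_f=z_q^{-1}v_fz_{q'}$. Order the edges according to a topological order of their tails. Then the number we want is
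\begin{equation}\label{eq:subset}
\tau\Big(z_{\qin}\prod_f(1+g_f)\,z_{\qout}^{-1}\Big).
\end{equation}
Indeed, a set of edges can contribute only if each $z_q$ has exponent sum zero. It is then a unit flow in an acyclic graph, hence a path from $\qin$ to $\qout$. For a path the $z_q$ cancel.

2) For a positive integer $t$ put
\begin{align*}
B_f(t)&=(t+z_q^{-1})(t+v_f)(t+z_{q'}),\\
C_f(t)&=(1+t^{-3}z_f)\,B_f(t)\,(1+z_f^{-1}),
\end{align*}
and replace each $1+g_f$ in \eqref{eq:subset} by $C_f(t)$. The generator $z_f$ occurs in no other factor. So the terms which contain it once have trace zero, and $z_fB_f(t)z_f^{-1}$ may be replaced by $\tau(B_f(t))=t^3$. Thus we get the same trace as with the factors $1+B_f(t)$. That trace is a polynomial in $t$, of degree at most three times the number of edges, and its value at $0$ is \eqref{eq:subset}. By interpolation it suffices to calculate it for polynomially many $t=1,2,\dots$.

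Writing out the conjugations in the $z_\nu$, we have to calculate a trace $\tau(a_1\cdots a_n)$, where $n$ is of polynomial size and each $a_k$ is one of
$$u,\quad u^{-1},\quad t+u,\quad t+u^{-1},\quad t+u^2,\quad t+u^{-2},\quad 1+t^{-3}u,\quad 1+u^{-1},$$
with $u=u_{i(k)}$. Call these eight functions $\psi_0,\dots,\psi_7$.

3) Take $\ee$-independent variables $x_i$ whose moments, for $p=\sum_sp_s(n+1)^s$ with $0\leq p_0,\dots,p_7\leq n$, are
$$\ff(x_i^p)=\tau\big(\psi_0(u_i)^{p_0}\cdots\psi_7(u_i)^{p_7}\big).$$
Replace each factor $\psi_s(u_i)$ by $x_i^{(n+1)^s}$. This preserves the expectation of every subproduct of factors with the same letter. By \eqref{eq:SW} it preserves the whole expectation. We have arrived at an instance of $\Mom(\ee)$ of polynomial size.

4) The moments $m_p$ of this instance need not come from a measure on $\RR$. Suppose that we have those of order at most $2n'$, where $2n'$ is at least the length of the word. Replace them by $(1-\lambda)\mu_p+\lambda m_p$, where $\mu_p$ are the moments of the semicircle law. The Hankel matrix $(\mu_{p+q})_{p,q=0}^{n'}$ is positive definite and has integer entries of size at most $4^{n'}$. So its least eigenvalue is at least $2^{-O(n'^2)}$. The new Hankel matrix is therefore positive definite for $0<\lambda\leq2^{-K}$, with $K$ of polynomial size. The new moments then belong to a finitely supported probability measure on $\RR$. The mixed moment is a polynomial in $\lambda$ of degree at most $2n'$, and we obtain its value at $\lambda=1$ by interpolation.
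\end{proof}

Propositions \ref{prop:holes} and \ref{prop:reduce}, applied to a factor of largest type, give the lower bounds for $\Mom(\ee)$. This completes the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Corollary \ref{cor:ssp}]
We have to decide whether the number
$$\tau\big((1+g_1)\cdots(1+g_r)g^{-1}\big)$$
is non-zero. Let $K$ exceed the total length of the words. By \eqref{eq:SW} this number does not change if we replace $u_i$ by $x_i$ and $u_i^{-1}$ by $x_i^{K-1}$, where $x_i$ is uniformly distributed on the $K$-th roots of unity. So the upper bounds for $\Pol(\ee)$ apply. For the lower bound we restrict to a hole of length at least $5$, which is irreducible. Whether \eqref{eq:subset} is non-zero is a subset sum problem, and Proposition \ref{prop:holes} applies as before.
\end{proof}

\section{A convolution which is hard to calculate}\label{sec:conv}

We denote the nine variables by
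$$b_0,\ b_1,\ y_0,\ y_1,\qquad b_0',\ b_1',\ y_0',\ y_1',\qquad d .$$
The free pairs are
\begin{itemize}
\item $(b_0,y_0)$, $(y_0,y_1)$, $(y_1,b_1)$, and the same three with primes,
\item $d$ with each of $y_0,y_1,y_0',y_1'$.
\end{itemize}
All other pairs are classically independent.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Given $H$, we use the conditions (a)--(c) and the lattice path $\Gamma$ from the proof of Proposition \ref{prop:holes}. Let $n$ be the length of $\Gamma$. Since $k\geq2$, the path $\Gamma$ is an induced cycle of $\ZZ^2$. It contains the points $(p,p)$ and $(p,p+k)$ for $1\leq p\leq L$.

\emph{The distributions.} The four $y$'s are standard semicircular. For $\nu=0,1$ the variable $b_\nu$ is uniformly distributed on non-negative integers which code the pairs $(p,\alpha)$, with $-1\leq p\leq L+2$, $p\equiv\nu$ modulo $2$, and $\alpha\in\{1,2,3\}^2$. We call $p$ the index of the value. In the same way $b_\nu'$ codes the pairs $(q,\beta)$ with $0\leq q\leq L+k+1$ and $q\equiv\nu$. We use four different digits in a large base for the four codes, so that $b=b_0+b_1+b_0'+b_1'$ determines its summands.

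A \emph{state} $s$ is a value of $b$. It \emph{lies at} $(p,q)$ if the indices of $b_0,b_1$ are $p,p+1$ in some order and those of $b_0',b_1'$ are $q,q+1$. It then specifies $\alpha_p,\alpha_{p+1},\beta_q,\beta_{q+1}$. Let $S$ be the set of states which lie at a point of $\Gamma$, which give the value $(1,1)$ to all indices outside $\{1,\dots,L\}$, and which satisfy (a) and (b) at the points $(p,p)$ and (c) at the points $(p,p+k)$. Put $\theta=1/|S|$.

For a subset $S'\subset S$, let $d$ take each value $-s$, $s\in S'$, with probability $\theta$, and the value $1$ with the remaining probability. Put $X=b+d$ and $Y=y_0+y_1+y_0'+y_1'$. The projection onto the kernel of $X$ is
$$\Pi=\sum_{s\in S'}\Pi_s,\qquad \Pi_s=1_{\{b=s\}}1_{\{d=-s\}}.$$
Each $\Pi_s$ is a product of five spectral projections, one for each of the commuting variables $b_0,b_1,b_0',b_1',d$.

\emph{The convolution determines $\ff((\Pi Y)^n)$.} An oracle for $\Conv(\ee)$ gives $\ff((X+tY)^K)$ for integers $t$. By interpolation we get the coefficient $c_K$ of $t^n$. With $Q(z)=(z-X)^{-1}$ we have, for large $z$,
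$$\sum_{K\geq0}c_Kz^{-K-1}=\ff\big(Q(z)(YQ(z))^n\big).$$
The operator $X$ has polynomially many eigenvalues $\lambda$, all of them known. The right hand side is a rational function which vanishes at infinity and whose denominator divides $\prod_\lambda(z-\lambda)^{n+1}$. So we can calculate it from polynomially many $c_K$. The coefficient of $z^{-n-1}$ in its Laurent series at $0$ is $\ff(\Pi(Y\Pi)^n)=\ff((\Pi Y)^n)$.

\emph{Walks around $\Gamma$.} This number is the sum of the terms
\begin{equation}\label{eq:walk}
\ff(\Pi_{s_1}\eta_1\Pi_{s_2}\eta_2\cdots\Pi_{s_n}\eta_n),
\qquad s_j\in S',\quad\eta_j\in\{y_0,y_1,y_0',y_1'\}.
\end{equation}
The value of a given term does not depend on $S'$. Each $\eta_j$ commutes with three of the four $b$'s. So the term vanishes unless, for all $j$ modulo $n$, the states $s_j$ and $s_{j+1}$ agree in these three variables. They then lie at equal or neighbouring points. Thus every non-zero term gives a closed walk of length $n$ on the cycle $\Gamma$, possibly with pauses.

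Mark three points which cut $\Gamma$ into arcs shorter than $n/2$. Let $S'$ run through the eight sets obtained by removing from $S$ the states at a subset of the marks. By inclusion and exclusion we get the sum of the terms whose walk visits all three marks. A closed walk with winding number zero needs more than $n$ steps for this. So these walks go once around $\Gamma$, without pauses. There are $2n$ of them. By traciality and taking adjoints, it suffices to evaluate the one which starts at $(-1,0)$ and has the direction of $\Gamma$; we will see that its contribution is real.

\emph{The contribution of this walk.} We apply \eqref{eq:SW} to \eqref{eq:walk}. The walk determines the $\eta_j$. The horizontal steps give an alternating word in $y_0,y_1$ followed by its reversal. Semicircular variables occur only in blocks of size two, and this word has only one admissible pairing: it joins the two steps across each vertical line. The same holds for the vertical steps. Once these chords are fixed, the sums over the partitions for the five other variables factorize, because these variables commute with each other.

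A block of $d$ may cross no chord. Any two points of $\Gamma$ are separated by one of our lines, so all these blocks are singletons. They contribute $\theta^n$.

A block of $b_\nu$ may cross no chord of $y_\nu$. These chords divide the positions into classes, one for each index $p\equiv\nu$, consisting of the times at which $b_\nu$ has index $p$. Blocks from different classes never cross. In each class we sum the free cumulants over all non-crossing partitions, and get the expectation of the product of the spectral projections in that class. It is zero unless they all specify the same $\alpha_p$. In that case it is the probability of a single value of $b_\nu$. The same applies to $b_\nu'$ and the $\beta_q$.

So the non-zero terms correspond exactly to the solutions of (a)--(c), and all have the same known positive value. We have calculated $\chi(H)$ in polynomial time with the help of the oracle.
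\end{proof}

\begin{remark}
Theorem \ref{thm:conv} is not a classification, and the dividing line for $\Conv(\ee)$ must differ from the one in Theorem \ref{thm:main} if $\#\mathrm P$ is intractable. For example, a square together with an isolated vertex is irreducible of type 3, but its convolution is an iteration of classical and free convolutions. For the pentagon we obtain the moments of the sum in time $N^{O(\log N)}$, and in polynomial time for variables with a bounded number of rational values. We do not know whether polynomial time is always enough there.
\end{remark}

\end{document}
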